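\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bef}{\boldsymbol{f}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\SE}[1]{\mathrm{SE}(#1)}
\DeclareMathOperator{\dist}{dist}
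\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\title[Length-changing microswimmers of arbitrary thickness]{Controllability of length-changing microswimmers of arbitrary thickness in Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Controllability is proved for solid swimmers with straight length-changing links, in a fluid governed by the three-dimensional Stokes equations. The body, the cross-sections and the tips are arbitrary Lipschitz sets without cavities, and each link has a free path along its axis. Nothing is assumed to be thin or generic. The material velocity along a link is any Lipschitz profile in the relative position. If one profile has non-zero mean, three links with independent directions give total controllability in $\SE3$, and two non-parallel links on a swimmer symmetric about their plane give total controllability in $\SE2$. With a hinge, the planar result holds for all profiles. Under explicit conditions on the profiles and on a gear ratio, two controls suffice in $\SE3$. The strokes can always be taken arbitrarily small. The proofs continue the dynamics analytically to very long links, where Resistive Force Theory becomes exact.
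\end{abstract}

\maketitle

\section{Introduction}

A basic question about locomotion at low Reynolds number is how simple a swimmer can be and still reach every position and orientation. By the Scallop Theorem \cite{Purcell}, one shape parameter ranging over an interval is never enough. Positive answers usually come from Geometric Control Theory, applied to chains of segments whose drag is computed by Resistive Force Theory \cite{GH}; see, for instance, \cite{ADGZ,MMSZ,wall}.

Gidoni, Morandotti, and Zoppello \cite{GMZ} showed that Purcell's scallop becomes controllable in the plane when its two links can change length. They observed that the same change of length can be produced by different motions of the material, and hence with different viscous forces. They treated four mechanisms (stretching, sliding, growing, and telescopic links), each by a separate computation of Lie brackets. The coupling of bending and extension has since been studied in \cite{IHM,MNHI}.

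All these works use Resistive Force Theory. Its relative error decays only logarithmically with the aspect ratio, and it is not meant to describe short links or a bulky body. It is therefore natural to ask whether a \emph{given} solid device, of whatever proportions, is controllable in the actual Stokes flow.

The results we know for shape-changing swimmers in Stokes flow are of two kinds. Lohéac and Munnier \cite{LM} prove controllability for a generic body with four generic modes of deformation, which does not decide the matter for a prescribed design. Alouges, DeSimone, Heltai, Lefebvre-Lepot, and Merlet \cite{ADHLM}, extending \cite{ADL}, treat explicit assemblies of equal spheres, with three controls in the plane and four in space. The arms joining their spheres do not interact with the fluid.

In this paper we answer the question for solid links of any thickness. Our swimmers consist of a hub and of straight links with arbitrary cross-sections and tips. We require Lipschitz regularity, the absence of cavities, and a free path along the axis of each link. When a link of length $\ell$ elongates, its material at distance $y$ from the base moves along the axis with speed $\varphi(y/\ell)\dot\ell$, where the Lipschitz \emph{profile} $\varphi$ is arbitrary. Its mean $\mu$ equals $0$ for growth, $1/2$ for stretching, and $1$ for a telescope. We prove total controllability, with strokes confined to any neighborhood of any shape, in the following cases.
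\begin{itemize}
\item \emph{Locked links} (Theorem~\ref{th:locked}). Two non-parallel links at a fixed angle, one of them with $\mu\neq0$, control in $\SE2$ every swimmer that is symmetric about their plane. No hinge is needed.
\item \emph{Hinged links} (Theorem~\ref{th:hinged}). If the angle is controlled too, the same holds for all profiles. This covers solid versions of the stretching, growing, and telescopic swimmers of \cite{GMZ}.
\item \emph{Three links} (Theorem~\ref{th:three}). Three links with independent directions, one of them with $\mu\neq0$, control every swimmer in $\SE3$. No symmetry is needed.
\item \emph{Geared links} (Theorem~\ref{th:geared}). Suppose that two of the three links have the same $\mu\neq0$ and are driven by one motor, and that the third has $\mu\geq0$. For all but at most three explicit gear ratios, the swimmer is controllable in $\SE3$ with two controls, the least possible number.
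\end{itemize}
For sliding links our result is weaker: we have to exclude a bounded discrete set of total lengths (Theorem~\ref{th:sliding}). We recall that, in a local drag model, controllability in space with two angular controls was obtained in \cite{MMSZ}.

Thickness plays no role because the slender limit of a length-changing swimmer lies at infinity in its own shape space. If the swimmer is not controllable near some shape, then some point or direction, depending on the shape, stays fixed in the laboratory. This conservation law continues analytically to arbitrarily long links, even if the device cannot attain such lengths. After rescaling, it becomes a conservation law of Resistive Force Theory, and these can be ruled out by hand.

Several ingredients come from earlier work. The description of swimming by holonomy goes back to \cite{SW,KM}. Analyticity is combined with a limit of long (immaterial) arms in \cite{ADHLM}, and our proof of analyticity follows the method of \cite{LM}. Our derivation of the drag law adapts the strategy of Höfer, Prange, and Sueur \cite{HPS} for separated rigid filaments, namely a layer of Stokeslets and a uniform right inverse of the divergence. With material links, this gives convergence of the vector fields at a logarithmic rate, with no estimate on their brackets. This is why we work with conservation laws, which survive uniform limits.

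Section~\ref{sec:control} characterizes gait controllability through conservation laws. Section~\ref{sec:mech} describes the swimmers and proves that controllability passes from Resistive Force Theory to Stokes flow at every thickness (Theorem~\ref{th:transfer}). Section~\ref{sec:models} treats the five models, and Section~\ref{sec:disc} discusses the hypotheses.

\section{Gait controllability and conserved vectors}\label{sec:control}

Let the shape space $\cS\subset\R^N$ be open and convex, and let $G=\SE d$, $d\in\{1,2,3\}$, with Lie algebra $\fg$ and identity $e$. We use the usual representation on $\R^d\times\R$, in which $\xi=(\bv,\bom)\in\fg$ acts by
\[
\xi\,(\bp,\varrho)=(\bom\times\bp+\varrho\bv,0).
\]
Here $\bom$ is normal to the plane if $d=2$, and zero if $d=1$. We consider the system
\begin{equation}\label{system}
\dot s=u,\qquad \dot g=g\sum_{i=1}^N\xi_i(s)u_i,
\end{equation}
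with analytic maps $\xi_i\colon\cS\to\fg$ and bounded measurable controls.

Following \cite{GMZ}, the system is \emph{gait controllable at $s^\star$} if any two states with shape $s^\star$ are joined by a trajectory. It is \emph{totally controllable} if any two states are. We shall prove a localized form of the latter property.

\begin{definition}
System \eqref{system} is \emph{controllable by small strokes} if, for every connected open set $\cU\subset\cS$, any two states in $\cU\times G$ are joined by a trajectory whose shape stays in $\cU$.
\end{definition}

\begin{definition}
A \emph{conserved vector} on an open convex set $\cU\subset\cS$ is a non-zero solution $P=(\bp,\varrho)\colon\cU\to\R^d\times\R$ of
\begin{equation}\label{conserved}
\partial_iP+\xi_iP=0,\qquad i=1,\dots,N.
\end{equation}
The component $\varrho$ is constant. We call $\bp$ a \emph{conserved direction} if $\varrho=0$ and a \emph{conserved point} if $\varrho=1$. For $d=1$ we require $\varrho\neq0$.
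\end{definition}

Equation \eqref{conserved} says that $gP(s)$ is constant along trajectories. An example is the barycenter of an inextensible filament under isotropic drag, see \cite{IHM}. A solution of \eqref{conserved} is determined by its value at one shape, so a conserved vector vanishes nowhere. Equality of the mixed derivatives gives
\begin{equation}\label{curvature}
\big(\partial_i\xi_j-\partial_j\xi_i+[\xi_i,\xi_j]\big)P=0.
\end{equation}

\begin{lemma}\label{lem:extension}
A conserved vector on a non-empty open convex set $\cU$ extends to every open convex set $\cU'\supset\cU$ on which the $\xi_i$ are analytic.
\end{lemma}
\begin{proof}
Fix $s^\star\in\cU$ and integrate \eqref{conserved} along the segments issuing from $s^\star$, with initial value $P(s^\star)$. These linear ODEs depend analytically on the endpoint, so we obtain an analytic map on $\cU'$. It equals $P$ on $\cU$. Hence it satisfies \eqref{conserved} on $\cU$, and by analyticity on $\cU'$.
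\end{proof}

\begin{theorem}\label{th:criterion}
For system \eqref{system}, the following are equivalent:
\begin{enumerate}
\item[(i)] there is no conserved vector on $\cS$;
\item[(ii)] the system is gait controllable at some shape;
\item[(iii)] the system is controllable by small strokes.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii). If $P$ is conserved and the system is gait controllable at $s^\star$, then all of $G$ fixes $P(s^\star)$, which is impossible. So (ii) implies (i).

Assume (i), and let $\cU\subset\cS$ be a ball with center $s^\star$. Let $H$ be the set of $g$ such that $(s^\star,g)$ is reached from $(s^\star,e)$ along a piecewise $C^1$ loop in $\cU$. This is the holonomy group of a connection over a simply connected base, hence a connected Lie subgroup of $G$ \cite[Chapter~II, Theorem~4.2]{KN}. Let $\fh$ be its Lie algebra.

Suppose that $\fh\neq\fg$. We claim that $H$ fixes a vector $P^\star\neq0$, which is a point if $d=1$. For $d=1$ the group $H$ is trivial. Let $d\geq2$. If the projection of $\fh$ to $\mathfrak{so}(d)$ is not onto, its image is zero or, for $d=3$, one-dimensional; then $H$ fixes a direction. If it is onto, the translations in $\fh$ form a proper rotation-invariant subspace, which must be zero. For $d=2$, the group $H$ then consists of the rotations about one point. For $d=3$, we have $\fh\simeq\mathfrak{so}(3)$, so $H$ is compact and fixes the barycenter of an orbit. This proves the claim.

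Let $(s,g(s))$ be the state reached from $(s^\star,e)$ along the segment from $s^\star$ to $s$, and put $P(s)\coloneqq g(s)^{-1}P^\star$. If another path in $\cU$ leads to $(s,g')$, then $g'g(s)^{-1}\in H$, so $g'P(s)=P^\star$. Differentiating along paths gives \eqref{conserved} on $\cU$. By Lemma~\ref{lem:extension}, this contradicts (i).

Therefore $H=G$. Every state in $\cU\times G$ can be joined to one with shape $s^\star$, and trajectories can be reversed, so any two such states are joined. Property (iii) follows by using a chain of overlapping balls.
\end{proof}

\begin{proposition}\label{prop:limit}
Consider a sequence of systems \eqref{system} on $\cS$ whose coefficients $\xi_i^n$ converge locally uniformly to $\xi_i$. If each of them has a conserved vector, so does the limit system.
\end{proposition}
\begin{proof}
Fix $s^\star$ and normalize the conserved vectors by $|P^n(s^\star)|=1$. If $d=1$, we can add a constant to $\bp^n$ and take $P^n(s^\star)=(0,1)$. By \eqref{conserved} and Gronwall's inequality, the $P^n$ and their first derivatives are locally bounded. A subsequence converges locally uniformly, and by \eqref{conserved} so do its derivatives. The limit is a conserved vector.
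\end{proof}

\section{General framework: solid swimmers in Stokes flow}\label{sec:mech}

We describe the swimmer in its own frame. It has $k\geq2$ links, with pairwise distinct unit directions $\be_1,\dots,\be_k$ and base points $o_1,\dots,o_k$. Along link $j$ we write $x=o_j+y\be_j+z$, with $z\perp\be_j$. The data are:
\begin{itemize}
\item the \emph{cross-sections} $\Sigma_j\subset\be_j^\perp$, closures of bounded simply connected Lipschitz domains;
\item the \emph{tips}, compact sets $T_j$ with $\Sigma_j\subset T_j\subset\{x\cdot\be_j\geq0\}$;
\item the \emph{hub}, a compact set $\cB_0$ containing the bases $o_j+\Sigma_j$.
\end{itemize}
For lengths $\ell\in(0,\infty)^k$, the $j$-th \emph{shaft} is $o_j+[0,\ell_j]\be_j+\Sigma_j$. The body $\cB(\ell)$ is the union of the hub, the shafts, and the translated tips $o_j+\ell_j\be_j+T_j$. We assume throughout that:
\begin{enumerate}
\item[(H1)] each $\cB(\ell)$ is the closure of a Lipschitz open set and has connected complement;
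\item[(H2)] there are bounded open sets $O_j\subset\be_j^\perp$, containing the projections of the $T_j$, such that the \emph{sleeves} $o_j+(0,\infty)\be_j+O_j$ are disjoint from each other and from the hub.
\end{enumerate}
The axes of the links need not meet, and the hub may contain any fixed appendages.

A swimmer with two non-parallel links may also have a \emph{hinge}. Let $\bn$ be the unit vector along $\be_1\times\be_2$, let $\alpha^\circ$ be the angle between the links, and let $Q_\theta$ be the rotation of angle $\theta$ about $\R\bn$. A hinge is a family of bi-Lipschitz $C^1$ diffeomorphisms $\Psi_\alpha$ of $\R^3$, where $\alpha$ ranges in an open interval $\alpha^\circ\in\mathcal I\subset(0,\pi)$. We require that $\Psi_{\alpha^\circ}$ be the identity, that $\alpha\mapsto\Psi_\alpha$ be analytic for the norm $|\Psi(0)|+\Lip\Psi$, and that $\Psi_\alpha$ equal the identity on the first sleeve and $Q_{\alpha-\alpha^\circ}$ on the second. The shape is then $s=(\alpha,\ell)$, the body is $\cB(s)\coloneqq\Psi_\alpha(\cB(\ell))$, and $\be_2$ denotes the rotated direction.

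For example, let the sleeves have disjoint closures. For $\alpha$ near $\alpha^\circ$ one can take $\Psi_\alpha(x)=Q_{(\alpha-\alpha^\circ)\chi(x)}x$, where $\chi$ is smooth, equals $0$ on the first sleeve and $1$ on the second, and satisfies $|\nabla\chi|\leq C/(1+|x|)$. This describes a flexible joint, or two rigid pieces separated by a gap. Without a hinge, we set $s=\ell$ and omit $\alpha$ and $\Psi_\alpha$.

Let $\cB^\circ\coloneqq\cB(1,\dots,1)$. Define $X_s\colon\cB^\circ\to\cB(s)$ by fixing the hub, stretching the shafts affinely, translating the tips, and then applying $\Psi_\alpha$.

\begin{definition}\label{def:mechanism}
A \emph{mechanism} for link $j$ is a field $U_j\in\Lip(\cB^\circ;\R^3)$, depending analytically on $\alpha$, which equals $\varphi_j(y)\be_j$ on the $j$-th shaft and vanishes on the other shafts. The \emph{profile} $\varphi_j\in\Lip([0,1])$ is independent of $\alpha$, and we set
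\[
\mu_j\coloneqq\int_0^1\varphi_j(y)\,\de y.
\]
\end{definition}

The material velocity produced by $\dot\ell_j=1$ is $W_j\coloneqq U_j\circ X_s^{-1}$, and the one produced by $\dot\alpha=1$ is $W_\alpha\coloneqq\partial_\alpha\Psi_\alpha\circ\Psi_\alpha^{-1}$. The values of $U_j$ on the hub and on the tips are free. The four mechanisms of \cite{GMZ} take the following form.
\begin{itemize}
\item \emph{Stretching}: $\varphi_j(y)=y$, and the tip is carried along.
\item \emph{Growth}: $\varphi_j=0$. On the tip, $U_j$ is zero or describes an eversion.
\item \emph{Telescoping}: $\varphi_j=1$. The outer section is part of the hub, and $U_j$ passes from $0$ to $\be_j$ across a collar at its end. (A jump would dissipate infinite power.)
\item \emph{Sliding}: $\varphi_1=\varphi_2=1$, and $\ell_1+\ell_2$ is kept constant.
\end{itemize}

Finally, let $E$ be the span of the link directions and $d\coloneqq\dim E$. We assume that:
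\begin{enumerate}
\item[(H3)] the bodies $\cB(s)$ and the velocity fields $W_i$ on them are invariant under the orthogonal maps that fix $E$ pointwise.
\end{enumerate}
This means axial symmetry for $d=1$ and mirror symmetry for $d=2$. It is no condition for $d=3$. From now on, a \emph{swimmer} is a set of data as above satisfying (H1)--(H3).

\subsection{The equations of motion as a control system}

We set the viscosity equal to one and write $\mathrm E\bu$ for the symmetric gradient. Let $\dot H$ be the completion of $C_c^\infty(\R^3;\R^3)$ for the norm $\|\nabla\bu\|_{L^2}$. For a body $\cB$ with exterior $\Omega$, let $\dot H_0$ be the subspace of fields vanishing on $\cB$. Korn's inequality holds in $\dot H$, and $\dive\colon\dot H_0\to L^2(\Omega)$ is onto. Hence the weak Stokes operator is an isomorphism from $\dot H_0\times L^2(\Omega)$ to its dual; see \cite[Chapters~III and~V]{Galdi}.

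In particular, each $U\in\Lip(\cB;\R^3)$ generates a unique Stokes flow $\bu_U$. It minimizes $\int_\Omega|\mathrm E\bu|^2$ among the fields $\bu\in\dot H$ with $\bu=U$ on $\cB$ and $\dive\bu=0$ in $\Omega$. We put
\[
\cD(U,U')\coloneqq2\int_\Omega\mathrm E\bu_U:\mathrm E\bu_{U'}\,\de x.
\]
Identify $\xi=(\bv,\bom)$ with the rigid field $\bv+\bom\times x$. The rigid velocity $\xi$ of the swimmer is determined by the vanishing of the total force and torque, that is, by
\begin{equation}\label{balance}
\cD\Big(\xi+\sum_i\dot s_iW_i,\ \xi'\Big)=0\qquad\text{for every rigid field }\xi'.
\end{equation}
The form $\cD$ is positive definite on rigid fields, so \eqref{balance} has a unique solution $\xi=\sum_i\xi_i(s)\dot s_i$. By uniqueness and (H3), it lies in the Lie algebra $\fg$ of the group $G=\SE d$ of motions of $E$. It is then determined by testing \eqref{balance} with $\xi'\in\fg$ only. We have obtained a system of the form \eqref{system}, which we call the \emph{Stokes system}.

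\begin{proposition}\label{prop:analytic}
The coefficients $\xi_i$ of the Stokes system are analytic.
\end{proposition}
\begin{proof}
Fix $\bar s=(\bar\alpha,\bar\ell)$. Let $\chi_j\in C_c^\infty(O_j)$ equal $1$ on the projection of $T_j$. Let $\psi_j$ be Lipschitz with compact support in $[0,\infty)$, equal to $y/\bar\ell_j$ on $[0,\bar\ell_j]$ and to $1$ along the tip. Using in each sleeve its own coordinates, put
\[
\Phi_s\coloneqq\Big(\Psi_\alpha+\sum_j(\ell_j-\bar\ell_j)\psi_j(y)\chi_j(z)\be_j\Big)\circ\Psi_{\bar\alpha}^{-1}.
\]
For $s$ near $\bar s$, this is a bi-Lipschitz map of $\R^3$ which depends analytically on $s$. Moreover, $\Phi_{\bar s}$ is the identity and $\Phi_s\circ X_{\bar s}=X_s$.

Pull the weak Stokes problem back by $\Phi_s$. Its coefficients are rational functions of $\nabla\Phi_s$, hence analytic with values in $L^\infty$. We get an analytic family of operators on fixed spaces. It is invertible at $\bar s$, so the inverses are analytic near $\bar s$.

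The pulled-back data are $\bv+\bom\times\Phi_s$, $U_j\circ X_{\bar s}^{-1}$, and $\partial_\alpha\Phi_s$. They are analytic with values in $\Lip(\cB(\bar s);\R^3)$, and a fixed linear extension operator lifts them to $\dot H$. Thus all coefficients of the linear system \eqref{balance} are analytic, and so is its solution.
\end{proof}

\subsection{The limit of long links}

Write $\ell=b/\eps$ and shrink the swimmer to $\cB_\eps\coloneqq\eps\cB(\alpha,b/\eps)$. The Stokes equations are invariant under dilations. Hence the rescaled swimmer obeys \eqref{balance}, with the form $\cD_\eps$ of $\cB_\eps$ and with the fields $W_j(x/\eps)$ and $\eps W_\alpha(x/\eps)$. We call $\xi_i^\eps(\alpha,b)$ its coefficients. Its motions are the dilated motions of the original swimmer. In particular, if $(\bp,\varrho)$ is conserved for the Stokes system, then
\begin{equation}\label{rescaledP}
(\alpha,b)\mapsto\big(\eps\bp(\alpha,b/\eps),\varrho\big)
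\end{equation}
is conserved for the rescaled one.

In this subsection $(\alpha,b)$ ranges over a compact set of shapes, $\eps$ is small, and constants are independent of both.

A bounded domain $A$ is a \emph{John domain} with constant $\gamma\in(0,1]$ if every point can be joined to a fixed center by a curve $c(t)$, parametrized by arc length from that point, with $\dist(c(t),\partial A)\geq\gamma t$. We use the following theorem \cite{ADM,DRS}: every $F\in L^2(A)$ with zero mean is the divergence of some $\bu\in H_0^1(A;\R^3)$ with $\|\nabla\bu\|_{L^2}\leq C(\gamma)\|F\|_{L^2}$.

\begin{lemma}\label{lem:crude}
Let $U\in\Lip(\cB_\eps;\R^3)$ satisfy $\sup|U|+\eps\Lip U\leq a$, and let the $\eps$-neighborhood of its support have volume at most $\eps^2h$. Then $\cD_\eps(U,U)\leq Ca^2h$.
\end{lemma}
\begin{proof}
\emph{Step 1: uniform John domains.} Suppose first that there is no hinge, and let $B$ be a large fixed ball centered at the origin. We show that $B\setminus\cB_\eps$ has a John constant independent of $\eps$. We work in the original scale, with the ball $B/\eps$ and the body $\cB=\cB(b/\eps)$.

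The body lies within a fixed distance $r$ of $\Gamma\coloneqq\bigcup_j[0,\infty)\be_j$. The set $B\setminus\Gamma$ is a connected finite union of bounded convex open sets, so it is a John domain, with some constant $\gamma$. The same constant serves for $(B/\eps)\setminus\Gamma$. By a limit argument, John curves also issue from the points of $\Gamma$. Put $M\coloneqq r+2r/\gamma$. If $\dist(x,\cB)\geq M$, the John curve issuing from $x$ satisfies
\begin{equation}\label{far}
\dist(c(t),\cB)\geq\max\{\gamma t-r,\ M-t\}\geq\max\{\gamma t/2,\ r\}.
\end{equation}

For the remaining points we use finitely many models that do not depend on $\eps$: an infinite shaft, a half-infinite shaft with its tip, and the hub with half-infinite shafts. Their exteriors are Lipschitz domains, and are connected by (H1) and because the $\Sigma_j$ have no holes. By the interior cone property and compactness, all points of a bounded subset of such a domain can be joined to a given point by John curves with a common constant and bounded length. We choose this point at distance more than $M$ from the model.

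For the infinite shaft, translation invariance makes the bounds valid for all points within distance $M$ of it. This handles the points near $\cB$ which are farther than a fixed distance from the hub and the tips. The other two models handle the rest. For small $\eps$, the body coincides with the relevant model in a large neighborhood of each curve. After this initial piece of bounded length we follow a curve satisfying \eqref{far}. The result is a John curve with a uniform constant.

With a hinge, we take the image of this domain under the uniformly bi-Lipschitz map $\eps\Psi_\alpha(\cdot/\eps)$. In both cases we obtain uniformly bounded John domains $A_\eps\subset\R^3\setminus\cB_\eps$. If $B$ is large, they contain $B_{2R}\setminus\cB_\eps$, where the fixed ball $B_R$ contains the $\eps$-neighborhood of $\cB_\eps$.

\emph{Step 2: a competitor.} Extend $U$ to $\R^3$ with comparable bounds, and multiply it by $(1-\dist(\cdot,\operatorname{supp}U)/\eps)_+$. This gives an extension $\widetilde U$ with $\|\nabla\widetilde U\|_{L^2}^2\leq Ca^2h$. Fix a smooth field $\boldsymbol\sigma$ which vanishes on $B_R$ and equals $x/(4\pi|x|^3)$ outside $B_{2R}$. Let $F\coloneqq\int_{A_\eps}\dive\widetilde U$, so that $|F|\leq C\|\nabla\widetilde U\|_{L^2}$.

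In the fluid, the divergence of $\widetilde U-F\boldsymbol\sigma$ vanishes outside $A_\eps$ and has zero mean. We remove it by a field in $H_0^1(A_\eps;\R^3)$ whose gradient has norm at most $C\|\nabla\widetilde U\|_{L^2}$. The result competes with $\bu_U$, and the estimate follows.
\end{proof}

Consider now a rigid field of bounded size, or one of the rescaled fields $W_i(x/\eps)$ and $\eps W_\alpha(x/\eps)$. Each such field $U$ satisfies $\sup|U|+\eps\Lip U\leq C$ on $\cB_\eps$. On the $j$-th shaft, where now $y\in[0,b_j]$, it is uniformly Lipschitz and equals $V_j(y)+O(\eps)$. In the three cases, respectively,
\begin{equation}\label{traces}
V_j=\bv+y\,\bom\times\be_j,\qquad V_j=\delta_{ij}\varphi_j(y/b_j)\be_j,\qquad V_j=\delta_{2j}\,y\,\bn\times\be_2.
\end{equation}

\begin{proposition}\label{prop:RFT}
Let $L\coloneqq|\log\eps|$ and $K_j\coloneqq2I-\be_j\otimes\be_j$. For any two such fields $U$ and $U'$,
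\begin{equation}\label{RFT}
\frac L{2\pi}\,\cD_\eps(U,U')=\sum_j\int_0^{b_j}V_j\cdot K_jV_j'\,\de y+O\Big(\frac{\log L}{\sqrt L}\Big),
\end{equation}
where $V_j$ and $V_j'$ are the corresponding functions in \eqref{traces}.
\end{proposition}
\begin{proof}
Put $\eta\coloneqq L^{-2}$. Let $\theta\colon\cB_\eps\to[0,1]$ vanish on the hub and on the tips. On each shaft, let it be the piecewise affine function of $y$ which is $0$ within distance $\eta$ of the ends and $1$ beyond distance $2\eta$. Set $\bh_j(y)\coloneqq(2\pi/L)\theta K_jV_j$, extended by zero to $\R$. Then $|\bh_j|\leq C/L$ and $\Lip\bh_j\leq C/(\eta L)$.

Let $\bh$ equal $\bh_j/(\eps^2|\Sigma_j|)$ on the $j$-th shaft and zero off the shafts, and define
\[
\bw\coloneqq\cG*\bh,\qquad\cG(x)\coloneqq\frac1{8\pi}\Big(\frac I{|x|}+\frac{x\otimes x}{|x|^3}\Big).
\]
The field $\bw\in\dot H$ solves the Stokes equations in $\R^3$ with a force supported in the body. It is therefore the flow generated by its own restriction to $\cB_\eps$. At every $x\in\R^3$,
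\begin{equation}\label{gradw}
|\nabla\bw(x)|\leq\frac C{L\eps^2}\int_{\text{shafts}}\frac{\de x'}{|x-x'|^2}\leq\frac C{L\eps}.
\end{equation}

We claim that
\begin{equation}\label{valuew}
|\bw-\theta U|\leq C\,\frac{\log L}L\qquad\text{on }\cB_\eps.
\end{equation}
Let $x$ lie on the $j$-th shaft at height $y$. We split the contribution of this shaft according to $t=y-y'$, where $y'$ is the height of the source. The region $|t|\leq\eps$ contributes $O(1/L)$, and the region $|t|\geq\eta$ contributes $O(\log L/L)$. For $\eps<|t|<\eta$, the kernel equals $\cG(t\be_j)+O(\eps/t^2)$, and $\bh_j(y')=\bh_j(y)+O(|t|/(\eta L))$. Up to $O(1/L)$, this region contributes
\[
\frac{\log(\eta/\eps)}{4\pi}(I+\be_j\otimes\be_j)\bh_j(y)=\Big(1-\frac{2\log L}L\Big)\theta V_j(y),
\]
because $(I+\be_j\otimes\be_j)K_j=2I$. If instead $x\in\cB_\eps$ is not on the $j$-th shaft, its distance from a source at height $y'\in[\eta,b_j-\eta]$ is at least $C^{-1}\min\{y',b_j-y'\}$. That shaft then contributes $O(\log L/L)$. This proves \eqref{valuew}.

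Now write $U-\bw=(1-\theta)U+(\theta U-\bw)$ on $\cB_\eps$. Lemma~\ref{lem:crude} applies to the first term with $a=C$ and $h=C\eta$. By \eqref{gradw}, \eqref{valuew}, and the bound $\Lip(\theta U)\leq C/\eta$, it applies to the second with $a=C\log L/L$ and $h=C$. Hence
\begin{equation}\label{remainder}
\cD_\eps(U-\bw,U-\bw)\leq C(\log L/L)^2.
\end{equation}

Let $\bw'$ be built in the same way from $U'$. The body has volume $O(\eps^2)$, so \eqref{gradw} and \eqref{valuew} give
\begin{align*}
\cD_\eps(\bw,\bw')&=2\int_{\R^3}\mathrm E\bw:\mathrm E\bw'\,\de x+O(L^{-2})=\int_{\R^3}\bh\cdot\bw'\,\de x+O(L^{-2})\\
&=\frac{2\pi}L\sum_j\int_0^{b_j}V_j\cdot K_jV_j'\,\de y+O\Big(\frac{\log L}{L^2}\Big).
\end{align*}
In particular, $\cD_\eps(\bw,\bw)$ and $\cD_\eps(\bw',\bw')$ are $O(1/L)$. Formula \eqref{RFT} follows from \eqref{remainder} and the Cauchy--Schwarz inequality.
\end{proof}

The leading term in \eqref{RFT} is Resistive Force Theory with drag ratio $2$. Inserting it in \eqref{balance}, we obtain the \emph{limit system}
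\begin{subequations}\label{limit}
\begin{align}
K\bv+\bom\times\bm&=-\sum_j\mu_jb_j\dot b_j\be_j-\dot\alpha\,b_2^2\,\bn\times\be_2,\label{force}\\
\bm\times\bv+J\bom&=-\tfrac23\dot\alpha\,b_2^3\,\bn,\label{torque}
\end{align}
\end{subequations}
for $(\bv,\bom)\in\fg$, where
\[
K\coloneqq\sum_jb_jK_j,\qquad\bm\coloneqq\sum_jb_j^2\be_j,\qquad J\coloneqq\frac23\sum_jb_j^3(I-\be_j\otimes\be_j).
\]
We denote the left-hand side of \eqref{limit} by $\cR(\bv,\bom)$. The matrix $\cR$ is symmetric. It is positive definite on $\fg$, because no non-zero field in $\fg$ vanishes on all the segments $[0,b_j]\be_j$. Proposition~\ref{prop:RFT} therefore shows that
\begin{equation}\label{convergence}
\xi_i^\eps\ \text{converges locally uniformly to the $i$-th coefficient of \eqref{limit}.}
\end{equation}

We can now state the main tool of the paper. To allow several links to share a motor, we let the lengths be restricted to a linear subspace $\Pi\subset\R^k$ meeting $(0,\infty)^k$. The shape space remains convex.

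\begin{theorem}\label{th:transfer}
Consider any swimmer, with lengths restricted to $\Pi$. If the limit system \eqref{limit}, restricted to $\Pi$, has no conserved vector, then the Stokes system is controllable by small strokes.
\end{theorem}
\begin{proof}
Suppose it is not. By Proposition~\ref{prop:analytic} and Theorem~\ref{th:criterion}, it has a conserved vector on the whole shape space. Since $\Pi$ is invariant under dilations, \eqref{rescaledP} gives a conserved vector of each rescaled system. By \eqref{convergence} and Proposition~\ref{prop:limit}, the limit system has one too.
\end{proof}

\section{Five models of swimmers}\label{sec:models}

In this section $\xi_j=(\bv_j,\bom_j)$ and $\xi_\alpha$ denote the coefficients of $\dot b_j$ and $\dot\alpha$ in the limit system. We also put $\xi_*=(\bv_*,\bom_*)\coloneqq\sum_jb_j\xi_j$. This is the rigid velocity produced by a uniform dilation of the links.

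\begin{lemma}\label{lem:tools}
Let $k=d\geq2$, and consider the limit system without hinge, restricted to $\Pi$.
\begin{enumerate}
\item[(a)] If $(\bp,\varrho)$ is conserved, so is $(t^{-1}\bp(t\,\cdot),\varrho)$ for every $t>0$. A conserved direction that is invariant under dilations satisfies $\bom_*\times\bp=0$. If there is no conserved direction, every conserved point satisfies
\begin{equation}\label{euler}
\bp+\bv_*+\bom_*\times\bp=0.
\end{equation}
\item[(b)] Suppose that $\Pi$ contains the $b_k$-axis. Then every conserved vector $P$ extends analytically across the face where $b_k=0$ and the other lengths are positive. On this face,
\begin{equation}\label{face}
\zeta P=0,\qquad\text{where }\zeta\coloneqq\cR^{-1}(K_k\bv_*,0).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{limit}, the maps $\bv_j$ and $\bom_j$ are homogeneous in $b$, of degrees $0$ and $-1$. This gives the first assertion. The difference of two distinct conserved points is a conserved direction. If there is none, a conserved point is unique, hence homogeneous of degree one. The two identities now follow from \eqref{conserved} and Euler's formula.

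(b) The matrix $\cR$ is still positive definite on the face. Indeed, a planar rigid field is determined by its values on one segment, and a spatial one by its values on two non-parallel segments. So the coefficients are analytic in a ball around each point of the face, and Lemma~\ref{lem:extension} extends $P$ there.

Let $\xi_i$ be the coefficient of a coordinate along the face. Since $\xi_k=0$ on the face, \eqref{curvature} reduces there to $(\partial_k\xi_i)P=0$. Moreover, $\cR\xi_i$ does not depend on $b_k$, while $\partial_k\bm=0$ and $\partial_kJ=0$ at $b_k=0$. Hence $\cR\,\partial_k\xi_i=-(K_k\bv_i,0)$. Taking a linear combination gives \eqref{face}.
\end{proof}

\subsection{Locked links}

Let $k=d=2$, with a fixed angle $\alpha\in(0,\pi)$, and put $c\coloneqq\cos\alpha$. We write $\bom=\omega\bn$, $\bp^\perp\coloneqq\bn\times\bp$, and $J_n\coloneqq\frac23(b_1^3+b_2^3)$. Then
\begin{equation}\label{planarR}
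\cR(\bv,\omega)=\big(K\bv+\omega\bm^\perp,\ \bm^\perp\cdot\bv+J_n\omega\big).
\end{equation}
We have $\cR\xi_*=-(\bef,0)$, with $\bef\coloneqq\mu_1b_1^2\be_1+\mu_2b_2^2\be_2$. Eliminating $\bv_*$ gives
\[
(J_n-\bm^\perp\cdot K^{-1}\bm^\perp)\,\omega_*=\bm^\perp\cdot K^{-1}\bef,
\]
where the factor on the left is positive, also when $b_2=0$. In the plane, $(\det K)K^{-1}=(b_1+b_2)I+\sum_jb_j\be_j\otimes\be_j$, so that
\[
(\det K)K^{-1}\bef=\big[(2b_1+b_2)\mu_1b_1^2+c\mu_2b_1b_2^2\big]\be_1+\big[(b_1+2b_2)\mu_2b_2^2+c\mu_1b_1^2b_2\big]\be_2.
\]
Since $\bm^\perp\cdot\be_1=-b_2^2\sin\alpha$ and $\bm^\perp\cdot\be_2=b_1^2\sin\alpha$, we find that $\omega_*$ is a positive function times
\begin{equation}\label{cubic}
b_1b_2\big[c\mu_1b_1^3+(\mu_2-2\mu_1)b_1^2b_2+(2\mu_2-\mu_1)b_1b_2^2-c\mu_2b_2^3\big].
\end{equation}
The two middle coefficients show that $\omega_*\not\equiv0$ unless $\mu_1=\mu_2=0$.

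\begin{theorem}\label{th:locked}
Consider a swimmer with two non-parallel links, symmetric about their plane and without hinge. If $(\mu_1,\mu_2)\neq(0,0)$, the limit system has no conserved vector, and the Stokes system is controllable by small strokes in $\SE2$.
\end{theorem}
\begin{proof}
We may assume that $\mu_1\neq0$. Suppose that there is a conserved direction, with polar angle $\psi$. Then $\partial_j\psi=-\omega_j$, so $\partial_1\omega_2=\partial_2\omega_1$. By homogeneity,
\[
\partial_i\omega_*=\omega_i+\sum_jb_j\partial_j\omega_i=0.
\]
Thus $\omega_*$ is constant. By \eqref{cubic} it vanishes at $b_2=0$ but not identically, a contradiction.

Suppose next that there is a conserved point $\bp$. At $b=(1,0)$ we have $\xi_*=(-\mu_1\be_1,0)$, so \eqref{euler} gives $\bp=\mu_1\be_1$. Write $\zeta=(\bv',\omega')$. By \eqref{face}, $\bv'=-\omega'\bp^\perp$ is orthogonal to $\be_1$. On the other hand, the $\be_1$-component of $\cR\zeta=(K_2\bv_*,0)$ reads
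\[
\bv'\cdot\be_1=-\mu_1(2-c^2)\neq0.
\]
So there is no conserved vector, and Theorem~\ref{th:transfer} applies.
\end{proof}

\subsection{Hinged links}

When the angle is controlled as well, no condition on the mechanisms remains.

\begin{theorem}\label{th:hinged}
Every swimmer with two links and a hinge, symmetric about the plane of the links, is controllable by small strokes in $\SE2$.
\end{theorem}
\begin{proof}
Let $P=(\bp,\varrho)$ be conserved for the limit system. Its restriction to a fixed angle is conserved, so $\mu_1=\mu_2=0$ by Theorem~\ref{th:locked}. Then $\xi_1=\xi_2=0$, and $P$ depends on $\alpha$ only.

The equation $\partial_\alpha P+\xi_\alpha P=0$ holds for all positive $b$, and by continuity at $b=(1,0)$ and $b=(0,1)$. At these two points $\xi_\alpha$ equals $(0,0)$ and $(0,-1)$, respectively. Hence $\partial_\alpha P=0$ and $\bp=0$. It follows that $\varrho\neq0$, and that the translational part of $\xi_\alpha$ vanishes at every shape. Equation \eqref{force} becomes $\omega\bm^\perp=-b_2^2\be_2^\perp$, which is impossible for $b_1,b_2>0$. We conclude by Theorem~\ref{th:transfer}.
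\end{proof}

\subsection{Three links}

Let $k=d=3$, and put $\bq\coloneqq J\bm\neq0$. The scalar product of \eqref{torque} with $\bm$ gives
\begin{equation}\label{qomega}
\bq\cdot\bom_j=0,\qquad j=1,2,3.
\end{equation}
Thus all the available angular velocities lie in one plane, which does not depend on the mechanisms.

\begin{theorem}\label{th:three}
Every swimmer with three links of linearly independent directions and with $(\mu_1,\mu_2,\mu_3)\neq(0,0,0)$ is controllable by small strokes in $\SE3$.
\end{theorem}
\begin{proof}
Assume that $\mu_1\neq0$, and let $P=(\bp,\varrho)$ be conserved for the limit system. By Lemma~\ref{lem:tools}(b), it extends to the faces $b_3=0$ and $b_2=0$.

On the first face, $\xi_1$ and $\xi_2$ are the coefficients of the planar system of links $1$ and $2$. The projection of $\bp$ to their plane, together with $\varrho$, solves \eqref{conserved} for that system. By Theorem~\ref{th:locked}, it vanishes. So $\bp$ is a conserved direction, which on this face is constant and normal to $\be_1$ and $\be_2$. Likewise, on the second face it is normal to $\be_1$ and $\be_3$. We will reach a contradiction by showing that $\bp$ does not depend on $b_2$ and $b_3$.

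The conserved directions $\bp(t\,\cdot)$ and $\bp$ agree on a face, hence everywhere. Therefore $\bom_*\times\bp=0$. The rational map $\bom_*$ is not identically zero, by \eqref{cubic}. Using \eqref{qomega}, we get $\bp\cdot\bq=0$ on a dense set, and so everywhere. Both $\bom_j$ and $\bp$ are then orthogonal to $\bq$, whence
\[
\partial_j\bp=-\bom_j\times\bp=\beta_j\bq
\]
for some smooth functions $\beta_j$. Equality of the mixed derivatives gives
\[
(\partial_2\beta_3-\partial_3\beta_2)\bq+\beta_3\partial_2\bq-\beta_2\partial_3\bq=0.
\]
So $\beta_2=\beta_3=0$ wherever the polynomial $\det(\bq\,|\,\partial_2\bq\,|\,\partial_3\bq)$ is non-zero. It remains to check that it is not the zero polynomial.

Take $b=(1,x,y)$. For $j=2,3$, put $\bar\be_j\coloneqq\be_j-(\be_j\cdot\be_1)\be_1$ and $a_j\coloneqq|\bar\be_j|^2>0$. In the basis $(\be_1,\bar\be_2,\bar\be_3)$,
\[
\tfrac32\bq=\sum_{i\neq j}b_j^3b_i^2\big(\be_i-(\be_i\cdot\be_j)\be_j\big)=\big(a_2x^3+a_3y^3+O_5,\ x^2+O_3,\ y^2+O_3\big),
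\]
where $O_r$ denotes terms of degree at least $r$. Up to a non-zero factor, the lowest-order part of the determinant is
\[
\det\begin{pmatrix}a_2x^3+a_3y^3&3a_2x^2&3a_3y^2\\x^2&2x&0\\y^2&0&2y\end{pmatrix}=-2xy\,(a_2x^3+a_3y^3).
\]
Hence $\partial_2\bp=\partial_3\bp=0$ everywhere. The vector $\bp(1,1,0)=\bp(1,0,1)$ is then orthogonal to all three links, so it is zero. This is impossible, and Theorem~\ref{th:transfer} applies.
\end{proof}

\begin{corollary}\label{cor:all}
Every swimmer without hinge, with any number $k\geq2$ of links and with some $\mu_j\neq0$, is controllable by small strokes in $\SE d$.
\end{corollary}
\begin{proof}
Let $d\geq2$. Choose $d$ links with independent directions, including one with $\mu_j\neq0$. Freeze the others and regard them as part of the hub. A conserved vector of the Stokes system would restrict to one for this smaller swimmer. This is excluded by Theorems~\ref{th:locked} and~\ref{th:three}, and we conclude by Theorem~\ref{th:criterion}.

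If $d=1$, then $k=2$ and $\be_2=-\be_1$. The limit system reads $(b_1+b_2)v=-\mu_1b_1\dot b_1+\mu_2b_2\dot b_2$, so
\[
\partial_1v_2-\partial_2v_1=-\frac{\mu_1b_1+\mu_2b_2}{(b_1+b_2)^2}\not\equiv0.
\]
By \eqref{curvature} there is no conserved point, and Theorem~\ref{th:transfer} applies.
\end{proof}

\subsection{Geared links}

We now let one motor drive two of the three links, by imposing $\ell_2=\kappa\ell_1$ for a fixed $\kappa>0$. The controls are $\dot\ell_1$ and $\dot\ell_3$.

\begin{theorem}\label{th:geared}
Consider a swimmer with three links of linearly independent directions, with $\mu_1=\mu_2\neq0$ and $\mu_3\geq0$. Suppose that
\begin{equation}\label{gear}
\kappa\neq1\qquad\text{and}\qquad\be_1\cdot\be_2\neq\frac\kappa{1+\kappa+\kappa^2}.
\end{equation}
Then the Stokes system with $\ell_2=\kappa\ell_1$ is controllable by small strokes in $\SE3$.
\end{theorem}
\begin{proof}
Put $\mu\coloneqq\mu_1$. Unless otherwise stated, quantities are evaluated at $b=(1,\kappa,0)$, and we use the notation of \eqref{planarR} in the plane of $\be_1$ and $\be_2$. At this shape $\cR$ splits into two blocks. The first is \eqref{planarR}. The second acts on translations along $\bn$ and on angular velocities lying in the plane. The velocity $\xi_*$ belongs to the first block and solves
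\begin{equation}\label{dilation}
\cR\xi_*=-(\mu\bm,0).
\end{equation}
The bracket in \eqref{cubic} equals $\mu(1-\kappa)\big(c(1+\kappa+\kappa^2)-\kappa\big)$. By \eqref{gear}, we have $\omega_*\neq0$.

\emph{Step 1: there is no conserved direction.} Suppose there is one. Together with zero, the conserved directions form a vector space. It is closed under the cross product, so its dimension is $1$ or $3$. Scalar products of its elements are constant, and the maps $\bp\mapsto\bp(t\,\cdot)$ form a one-parameter group of isometries. In odd dimension such a group fixes a unit vector $\bp$.

By Lemma~\ref{lem:tools}(a), $\bom_*\times\bp=0$. So we may assume that $\bp=\bn$ at our shape, and \eqref{qomega} gives $\bp\cdot\bq=0$ nearby. Along $b=(1,\kappa,\delta)$ we have
\[
\partial_3\bq=2\delta J\be_3+O(\delta^2),\qquad\bom_3=\delta\mu_3\bar\bom+O(\delta^2),
\]
where $(\bar\bv,\bar\bom)\coloneqq-\cR^{-1}(\be_3,0)$. Put $\nu\coloneqq\be_3\cdot\bn\neq0$. The terms of order $\delta$ in the identity $\bp\cdot\partial_3\bq-(\bom_3\times\bp)\cdot\bq=0$ give
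\begin{equation}\label{secondorder}
2J_n\nu-\mu_3\,\bar\bom\cdot\bq^\perp=0.
\end{equation}

Let $(\tau\bn,\bar\bom_\parallel)$ be the component of $(\bar\bv,\bar\bom)$ in the second block. Its image under $\cR$ is $-(\nu\bn,0)$, so positive definiteness gives $\tau\nu<0$. Its torque equation is $J'\bar\bom_\parallel=\tau\bm^\perp$, where $J'$ is the restriction of $J$ to the plane. Since $J'(J'\bm)^\perp=(\det J')\bm^\perp$, we obtain $\bar\bom_\parallel=\tau\bq^\perp/\det J'$. Multiplying \eqref{secondorder} by $\nu$, we arrive at
\[
2J_n\nu^2-\mu_3\,\tau\nu\,\frac{|\bq|^2}{\det J'}=0.
\]
The left-hand side is positive, a contradiction.

\emph{Step 2: there is no conserved point.} Let $\bp$ be one. By Step~1, it satisfies \eqref{euler}. So at our shape it lies in the plane, and $\bv_*=-\bp-\omega_*\bp^\perp$. Let $(\bv',\omega')$ be the component of $\zeta$ in the first block. The planar part of \eqref{face} is $\bv'=-\omega'\bp^\perp$.

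The torque equation $\bm^\perp\cdot\bv_*+J_n\omega_*=0$ shows that $\bv_*\neq0$. By the symmetry of $\cR$ and \eqref{dilation},
\[
0<\bv_*\cdot K_3\bv_*=\xi_*\cdot\cR\zeta=\zeta\cdot\cR\xi_*=-\mu\,\bm\cdot\bv'=-\mu\,\omega'\,\bm^\perp\cdot\bp.
\]
Hence $\omega'\neq0$ and $\bm^\perp\cdot\bp\neq0$. But the torque equations of $\zeta$ and $\xi_*$ read
\[
\omega'(J_n-\bm\cdot\bp)=0,\qquad\omega_*(J_n-\bm\cdot\bp)=\bm^\perp\cdot\bp,
\]
and they cannot both hold. Theorem~\ref{th:transfer} completes the proof.
\end{proof}

\subsection{Sliding links}

Here $\ell_1+\ell_2=\Lambda$ is fixed, and the controls are $\dot\alpha$ and $\dot\ell_2$. The shape space no longer reaches the slender limit, so we use $\Lambda$ as a parameter.

\begin{theorem}\label{th:sliding}
Consider a swimmer with two links and a hinge, symmetric about the plane of the links, with $\mu_1=\mu_2=1$. The Stokes system with $\ell_1+\ell_2=\Lambda$ is controllable by small strokes in $\SE2$ for all $\Lambda>0$ outside a bounded set with no accumulation point in $(0,\infty)$.
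\end{theorem}
\begin{proof}
Consider the limit system with $b=(1-\delta,\delta)$ and shape $(\alpha,\delta)$. Let $\cR_0$ be the matrix \eqref{planarR} at $\delta=0$. It does not depend on $\alpha$, and
\begin{equation}\label{rod}
\cR_0^{-1}(\be_1,0)=(\be_1,0),\qquad\cR_0^{-1}(\be_1^\perp,0)=(2\be_1^\perp,-3).
\end{equation}
From \eqref{limit} we obtain the expansions
\begin{align*}
\xi_\alpha&=-\delta^2\cR_0^{-1}(\be_2^\perp,0)+O(\delta^3),\\
\xi_\delta&=(\be_1,0)-\delta\cR_0^{-1}\big(2\be_1+(1-\cos\alpha)\be_2,0\big)+O(\delta^2).
\end{align*}
Therefore $\partial_\alpha\xi_\delta-\partial_\delta\xi_\alpha+[\xi_\alpha,\xi_\delta]=\delta\cR_0^{-1}(\boldsymbol r(\alpha),0)+O(\delta^2)$, where
\[
\boldsymbol r(\alpha)\coloneqq(1+\cos\alpha)\be_2^\perp-\sin\alpha\,\be_2=2\cos(\alpha/2)\,Q_{3\alpha/2}\,\be_1^\perp.
\]
A conserved vector $P$ extends to $\delta=0$ by Lemma~\ref{lem:extension}. There it is independent of $\alpha$, since $\xi_\alpha=0$. The vectors $\boldsymbol r(\alpha)$ span the plane, so by \eqref{curvature} both elements in \eqref{rod} annihilate $P$. The first gives $\varrho=0$, and the second gives $\bp=0$. Thus there is no conserved vector.

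Now take $\eps=1/\Lambda$. By \eqref{rescaledP}, \eqref{convergence}, Proposition~\ref{prop:limit}, and Theorem~\ref{th:criterion}, the Stokes system is controllable by small strokes for all large $\Lambda$. Fix one such value. For analytic driftless systems, total controllability implies that the Lie brackets span the tangent space at every state \cite[Corollary~5.17]{AS}. So five brackets are independent at the state $\alpha=\alpha^\circ$, $\ell_2=\Lambda/2$, $g=e$.

By Proposition~\ref{prop:analytic}, their determinant at this state is an analytic function of $\Lambda\in(0,\infty)$, so its zeros have no accumulation point in $(0,\infty)$. Where it is non-zero there is no conserved vector, since all brackets would be tangent to the level sets of $gP(s)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Beyond (H1)--(H3), the hypotheses of Theorems~\ref{th:locked}--\ref{th:geared} involve only the directions of the links, the numbers $\mu_j$, and the gear ratio. They can be checked without solving a flow problem. The device has to realize its mechanisms only on a small open set of shapes. Definition~\ref{def:mechanism} supplies the continuation to long links, which is used in the proof and not in the motion.

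Corollary~\ref{cor:all} applies to the three-sphere swimmer of \cite{NG} and to the planar and spatial robots of \cite{ADHLM}, when their arms are replaced by solid circular telescopic rods of any radius. The fixed parts of the arms must be long enough for (H2) to hold. The planar and spatial robots remain gait controllable if one arm jams. More generally, a swimmer with many stretching or telescopic links keeps gait controllability in $\SE3$ as long as three links with independent directions still work. This is the kind of redundancy envisaged in \cite{GMZ}.

Several hypotheses cannot simply be dropped. One length control is excluded by the Scallop Theorem. Two links cannot give a result in $\SE3$ for every body, since a mirror-symmetric swimmer stays in its plane. Without a hinge, growing links with $U_j=0$ produce no flow and no motion, so some condition on the mechanisms is necessary. The value $\kappa=1$ must be excluded in Theorem~\ref{th:geared}, because the swimmer may have a mirror symmetry exchanging the two geared links.

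We do not know whether the second condition in \eqref{gear} is needed, or whether the exceptional set of Theorem~\ref{th:sliding} can be non-empty. Links whose cross-section changes with their length are not covered. Finally, the argument gives no lower bound on the displacement per stroke, which for a given design has to be computed.

\end{document}
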